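\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Non-interactive Locally Private Risk Minimization\\ with Few Loss Evaluations per Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

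\begin{abstract}
We study Empirical Risk Minimization (ERM) with smooth losses under non-interactive Local Differential Privacy (LDP). \citet{WGSX20} gave a protocol in which each player evaluates her loss at one public point and sends one bit. We ask how many additional players this economy costs, and what $m$ evaluations per player would buy. For every fixed dimension $p$, smoothness $h\le\infty$ and budget $m$, we determine the sample complexity up to a constant factor, as a function of the error $\alpha$ and the privacy parameter $\epsilon\le1$.

First, each extra evaluation is worth exactly two dimensions. For constant $\epsilon$, the rate $O(\alpha^{-2})$ is attainable if and only if $h>p/2$ and $m\ge\lfloor p/2\rfloor+2$, and infinite smoothness does not lower this threshold. Second, the cost of few evaluations and the cost of privacy multiply when the evaluation points are public, but only add when the players keep them secret. For $m=1$ and $p>2h$, the two optimal sample sizes are $\alpha^{-p/h}\log\frac1\alpha$ times $\alpha^{-2}\epsilon^{-2}$ and $\alpha^{-2}+\epsilon^{-2}$, respectively. One-bit messages attain all the upper bounds. The lower bounds allow arbitrary messages, and they rest on Kergin interpolation. For $m\le2$ and $h\ge2$, the cost of few evaluations persists for convex losses, up to logarithmic factors.
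\end{abstract}

\noindent\textbf{Keywords:} Local Differential Privacy, Empirical Risk Minimization, Zeroth-order Optimization, Polynomial Interpolation, Sample Complexity

\section{Introduction}

Many models are now fitted to records that stay on personal devices. Differential privacy \citep{DMNS06} limits what such a computation can reveal about any one record. In its local model \citep{KLNRS11} nobody is trusted with the raw data, and each player randomizes her own message. The simplest local protocols are non-interactive: every player speaks once, without hearing from the others.

Such a protocol has three costs: the number of players, the length of a message, and the work done on a device. The first two have been studied at length. This paper concerns the third. When evaluating the loss means running a model on the player's data, or trying out a configuration on her device, the natural unit of work is one evaluation.

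\paragraph{Problem setting.}
Player $i\in[n]$ holds a record $x_i$, which determines a loss $\ell_i=\ell(\cdot\,;x_i)$ on $[0,1]^p$. A loss is \emph{$(h,T)$-smooth} if it and its partial derivatives up to order $h$ are continuous and bounded by $T$. Here $h\in\{1,2,\dots\}\cup\{\infty\}$. We scale so that $T=1$ and call this class $\F_h$. Convexity is not assumed. The empirical risk is $L=\frac1n\sum_i\ell_i$. If the losses are drawn i.i.d.\ from $\mathcal P$, the population risk is $L_{\mathcal P}=\E\ell_1$. An output $\hat w$ has excess risks
\[
\Err_D(\hat w)=L(\hat w)-\min_{[0,1]^p}L,\qquad
\Err_{\mathcal P}(\hat w)=L_{\mathcal P}(\hat w)-\min_{[0,1]^p}L_{\mathcal P}.
\]
A protocol is \emph{$\alpha$-accurate} if its expected excess risk is at most $\alpha$ on every input. All our results hold for both risks.

Our starting point is the following result, obtained with Bernstein polynomials.

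\begin{theorem}[\citealp{WGSX20}]\label{thm:source}
Fix $p$. For even $h$, a non-interactive $\epsilon$-LDP protocol reaches excess empirical risk $\alpha$ on $\F_h$, with high probability, using $\tilde O(\epsilon^{-2}\alpha^{-2-4p/h})$ players. On $\F_\infty$, $\tilde O(\epsilon^{-2}\alpha^{-4})$ players suffice, even if each of them evaluates her loss at one public point and sends one bit.
\end{theorem}

That paper has two protocols. In one, each player evaluates her loss on a whole grid. In the other, she evaluates it once. Both receive the same error bound, and the authors note that for $\F_\infty$ the exponent $4$ can be brought arbitrarily close to $2$. One might conclude that the number of evaluations does not matter. This leads to our question.

\begin{quote}\em
How many players does non-interactive LDP-ERM need when each player may evaluate her loss only $m$ times? Does it matter whether the server knows where she evaluates it?
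\end{quote}

To state the answer, define the \emph{resolution} $K$ and, for $0\le s\le\infty$, the factor $\Lambda_s$ by
\begin{equation}\label{eq:lambda}
K=\begin{cases}\alpha^{-1/h},&h<\infty,\\[3pt] \dfrac{\log(1/\alpha)}{\log\log(1/\alpha)},&h=\infty,\end{cases}
\qquad\qquad
\Lambda_s=\begin{cases}K^{p-2s}\log K,&p>2s,\\ \log^2K,&p=2s,\\ 1,&p<2s.\end{cases}
\end{equation}
We say that the sample complexity is $\Theta(N)$ if, for all $\alpha\le\alpha_0$ and $\epsilon\in(0,1]$, an $\alpha$-accurate protocol exists for every $n\ge CN$ and for no $n\le cN$. Throughout, $c$, $C$ and $\alpha_0$ are positive constants that depend only on $p$, $h$ and $m$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $m\ge1$ and $r=\min\{m-1,h\}$. On $\F_h$, non-interactive $\epsilon$-LDP protocols with $m$ evaluations per player have sample complexity
\begin{equation}\label{eq:secret}
\Theta\Big(\frac{\Lambda_r}{\alpha^2}+\frac{\Lambda_h}{\epsilon^2\alpha^2}\Big).
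\end{equation}
If the evaluation points must be public, the sample complexity is
\begin{equation}\label{eq:public}
\Theta\Big(\frac{\Lambda_r}{\epsilon^2\alpha^2}\Big).
\end{equation}
Both upper bounds are attained with one bit per player.
\end{theorem}

\paragraph{Our Contributions:}
\begin{enumerate}
\item We find the exchange rate between evaluations and players. Each extra evaluation replaces $p$ by $p-2$ in $\Lambda_r$, until the dimension or the smoothness is used up. For the upper bound, a player reports a finite difference of order $m-1$. For the lower bound, we show that a random polynomial of degree $m-1$ hides a narrow bump from any $m$ evaluations, however they are clustered and even if they are chosen adaptively.

\item We show that secrecy of the evaluation points turns a product of two costs into a sum. A player who shifts her points by a secret random amount, and flips her answer by a matching secret sign, sends a bit whose mean is a difference of much higher order. Smoothness makes this mean small, so the bit is private without being scaled by $\epsilon$. The lower bound in \eqref{eq:public} shows that public points cannot achieve this gain.

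\item With the resources of the efficient protocol in Theorem~\ref{thm:source}, one evaluation and one bit, we obtain the optimal sample size for every $h$. On $\F_\infty$ it is $\Theta(\alpha^{-2}(\epsilon^{-2}+K^p\log K))$.

\item For $m\le2$ and $h\ge2$, we show that the cost of few evaluations remains, up to a factor $\log^2K$, when every loss is convex.
\end{enumerate}

Table~\ref{tab:1} compares these bounds with the earlier ones.

\section{Related Work}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|c|}
\hline
Method & Evaluations per player & Sample complexity & Loss\\ \hline
\citet{WGSX20} & whole grid & $\tilde O(\epsilon^{-2}\alpha^{-2-4p/h})$ & $\F_h$, $h$ even\\ \hline
\textbf{This paper} & $1$, public & $\Theta(\alpha^{-p/h}\log\frac1\alpha\cdot\alpha^{-2}\epsilon^{-2})$ & $\F_h$, $h<\infty$\\ \hline
\textbf{This paper} & $1$ & $\Theta(\alpha^{-p/h}\log\frac1\alpha\cdot(\alpha^{-2}+\epsilon^{-2}))$ & $\F_h$, $h<p/2$\\ \hline
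\textbf{This paper} & $1$ & $\Theta(\alpha^{-2-p/h}\log\frac1\alpha+\epsilon^{-2}\alpha^{-2})$ & $\F_h$, $p/2<h<\infty$\\ \hline
\citet{WGSX20} & $1$, public & $\tilde O(\epsilon^{-2}\alpha^{-4})$ & $\F_\infty$\\ \hline
\textbf{This paper} & $m<p/2+1$ & $\Theta(\alpha^{-2}(\epsilon^{-2}+K^{p+2-2m}\log K))$ & $\F_\infty$\\ \hline
\textbf{This paper} & $m>p/2+1$ & $\Theta(\epsilon^{-2}\alpha^{-2})$ & $\F_h$, $p/2<h\le\infty$\\ \hline
\end{tabular}}
\caption{Number of players for error $\alpha$ in fixed dimension $p$. The resolution $K$ is defined in \eqref{eq:lambda}.}\label{tab:1}
\end{table}

\citet{STU17} began the study of non-interactive LDP-ERM. \citet{ZMW17} and \citet{WGSX20} gave protocols based on polynomial approximation, and \citet{DF20} proved exponential lower bounds in high dimension. \citet{ENU20} characterized the release of linear queries by a factorization norm. These lower bounds do not limit the work of a player. The same is true of the second term of \eqref{eq:secret}, which is the cost of privacy alone. We prove that term for completeness, by the orthogonality method of \citet{DJW18} and \citet{U18}. Its factor $\log^2K$ at $p=2h$ has an analogue in private distribution estimation \citep{LCH26}. Our contribution is the first term, the way the two terms combine, and \eqref{eq:public}.

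Without privacy, the first term at $m=1$ is the classical rate of regression in the supremum norm \citep{Stone82}. For global minimization from single noisy values, see \citet{WBS18} and \citet{PTPK26}. The value of a second evaluation of the same sample is well known in interactive convex optimization \citep{ADX10,DJWW15}. \citet{HY07} showed that noisy observations of derivatives can restore the parametric rate in regression. \citet{HS99} used differences of one sample function in multilevel Monte Carlo, with a budget on the total number of evaluations. Our use of finite differences is in the spirit of these two papers. We know of no earlier lower bound for our problem under a cap of $m\ge2$ evaluations per sample.

Estimating a difference from one randomly placed and randomly signed evaluation is an old device \citep{PT90,FKM05}. We use it to obtain privacy. In locally private bandit optimization, \citet{ZCHLW20} add noise to values at points chosen by the server. Whether the randomness of zeroth-order gradient estimates makes iterative methods private has been studied by \citet{GVAW20}, \citet{GRS25} and \citet{WT26}. For mean and frequency estimation, \citet{CKO20} showed that only the stricter of a privacy constraint and a communication constraint matters. Equation~\eqref{eq:secret} is a statement of that kind for privacy and evaluations.

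\section{Preliminaries}\label{sec:prelim}

We write $\|f\|_{C^s}$ for the supremum of $|\partial^\kappa f|$ over $[0,1]^p$ and over multi-indices with $|\kappa|\le s$. Thus $\F_h$ is the unit ball of $C^h$. We always assume that $\epsilon\le1$ and that $\alpha$ is small enough.

\paragraph{The local model with few evaluations.}

\begin{definition}\label{def:model}
In an \emph{$m$-evaluation protocol}, all parties see a random string $\omega$ that is independent of the data. Player $i$ chooses $m$ points of $[0,1]^p$ in turn and learns the exact value of $\ell_i$ at each. Each point, and then her message $Z_i$, is a measurable function of $\omega$, her private coins and the values seen so far. The server computes $\hat w$ from $(\omega,Z_1,\dots,Z_n)$.

The protocol is \emph{$\epsilon$-LDP} if
$\Pr[Z_i\in E\mid\omega,\ell_i=\ell]\le e^\epsilon\Pr[Z_i\in E\mid\omega,\ell_i=\ell']$
for all $i$, $\omega$, events $E$ and $\ell,\ell'\in\F_h$. It has \emph{public points} if the points depend on $\omega$ only.
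\end{definition}

This is a black-box model: a player reaches her record only through values of her loss.

\begin{lemma}[\citealp{DJW18}, Theorem 1]\label{lem:djw}
If an $\epsilon$-LDP randomizer maps input laws $P,P'$ to output laws $R,R'$, then $\KL(R\|R')\le4(e^\epsilon-1)^2\,\TV(P,P')^2$. For $\epsilon\le1$ this is at most $12\epsilon^2\TV(P,P')^2\le3\epsilon^2\chi^2(P\|P')$.
\end{lemma}

\paragraph{Trigonometric approximation.}
Give $\T^p=(\R/2\pi\mathbb Z)^p$ the uniform probability measure, and let $\phi(\theta)=\big(\frac{1+\cos\theta_j}2\big)_{j\le p}$. One evaluation of $g=\ell\circ\phi$ is one evaluation of $\ell$. \citet{WJF16} and \citet{WGSX20} use this substitution for smooth queries. The de la Vall\'ee Poussin operator $V_M$ multiplies the $k$-th Fourier coefficient by
\[
\nu(k)=\prod_{j=1}^p\min\{1,(2-|k_j|/M)_+\},\qquad k\in\mathbb Z^p .
\]

\begin{lemma}\label{lem:vp}
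There is a constant $C_0$ such that, for $M=\lceil C_0K\rceil$ and all $\ell\in\F_h$, the function $g=\ell\circ\phi$ satisfies $\|g-V_Mg\|_\infty\le\alpha/4$.
\end{lemma}

\paragraph{Kergin interpolation.}
Let $\Pi_r$ be the space of polynomials on $\R^p$ of total degree at most $r$.

\begin{lemma}[\citealp{Kergin80,Micchelli80}]\label{lem:kergin}
Let $f\in C^r([0,1]^p)$ and $w_1,\dots,w_{r+1}\in[0,1]^p$. Give the simplex $\Sigma_j=\{t\in\R_+^{j+1}:\sum_l t_l=1\}$ the uniform measure of mass $1/j!$. Then
\[
Q(w)=\sum_{j=0}^r\int_{\Sigma_j}\nabla^jf\Big(\sum_{l=1}^{j+1}t_lw_l\Big)[w-w_1,\dots,w-w_j]\,dt
\]
lies in $\Pi_r$ and agrees with $f$ at $w_1,\dots,w_{r+1}$. In particular, its coefficients are at most $C\|f\|_{C^r}$ in absolute value, however close the points are to one another.
\end{lemma}

\section{LDP-ERM with Few Evaluations}\label{sec:upper}

In this section $r\le s\le h$ are finite nonnegative integers, $q=s-r$, and $M$ is as in Lemma~\ref{lem:vp}. By the chain rule there is a constant $B\ge1$ such that $|\partial_j^l(\ell\circ\phi)|\le B$ for all $\ell\in\F_h$, $j\le p$ and $l\le s$. Let
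\[
D_jg(\theta)=M\big(g(\theta+\be_j/M)-g(\theta)\big).
\]

\subsection{Basic Idea}

With $r+1$ evaluations a player can compute $D_j^rg$ at one point. This number is bounded, and it amplifies frequency $k$ by about $|k_j|^r$. When the server undoes the amplification, the noise at that frequency shrinks by the same factor. The total variance is then $\sum_k\|k\|^{-2r}$, which is where the exponent $p-2r$ comes from.

The usual way to make the report private is to scale it by $\epsilon$. This damps all frequencies equally. But a smooth loss has little weight at high frequencies, so those need no damping. We therefore apply a high-pass filter in place of the scaling. A filter is a signed combination of shifts, and the player can apply it in expectation by drawing one shift in secret. This takes no further evaluations. Algorithm~\ref{alg:1} gives the details.

The server uses the multipliers $\mu_0(k)=\epsilon/4$ and, for $1\le j\le p$,
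\[
\mu_j(k)=\frac{\big(M(e^{\ii k_j/M}-1)\big)^r}{4B}\cdot
\begin{cases}\epsilon,&q=0,\\[2pt] 2^{-q}\Big(\dfrac{\ii\delta k_j}{1-\ii\delta k_j}\Big)^q,&q\ge1,\end{cases}
\]
where $\delta=\epsilon^{1/q}$. From these it forms
\[
W(k)=\sum_{j=0}^p|\mu_j(k)|^2,\qquad
\Psi_j(\theta)=(p+1)\sum_k\nu(k)\frac{\overline{\mu_j(k)}}{W(k)}e^{\ii k\cdot\theta}.
\]
Each $\Psi_j$ is real, because $\mu_j(-k)=\overline{\mu_j(k)}$.

\begin{algorithm}[h]
\caption{Secret-Shift Mechanism}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input:} Player $i\in[n]$ can evaluate $g_i=\ell_i\circ\phi$. The parameters are $\epsilon,r,q,M$.
\State Draw independent public pairs $(j_i,\Theta_i)$, uniform on $\{0,\dots,p\}\times\T^p$.
\For{each player $i$}
\If{$j_i=0$}
\State $X_i=\frac\epsilon4\,g_i(\Theta_i)$.
\ElsIf{$q=0$}
\State $X_i=\frac{\epsilon}{4B}D_{j_i}^rg_i(\Theta_i)$.
\Else
\State Secretly draw $t\sim\mathrm{Bin}(q,\frac12)$, and a sum $U$ of $t$ independent exponentials of mean $\delta$.
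\State $X_i=\frac{(-1)^{q-t}}{4B}D_{j_i}^rg_i(\Theta_i+U\be_{j_i})$.
\EndIf
\State Send $Z_i=1$ with probability $\frac{1+X_i}2$, and $Z_i=-1$ otherwise.
\EndFor
\State The server forms $\tilde g(\theta)=\frac1n\sum_iZ_i\Psi_{j_i}(\theta-\Theta_i)$ and outputs $\hat w=\phi(\hat\theta)$, where $\hat\theta$ minimizes $\tilde g$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Sample Complexity}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:1} is $\epsilon$-LDP and uses at most $r+1$ evaluations and one bit per player. It has public points if $q=0$. It is $\alpha$-accurate whenever
$n\ge C\alpha^{-2}(\Lambda_r+\epsilon^{-2}\Lambda_s)$.
\end{theorem}

\begin{proof}
\emph{Privacy.} We have $\|D_jf\|_\infty\le\|\partial_jf\|_\infty$, and $D_j$ commutes with $\partial_j$. So $|X_i|\le\frac14$, and the bit is well defined. For $q\ge1$ let $S_jf(\theta)=\E f(\theta+\xi\be_j)$, where $\xi$ is exponential with mean $\delta$. Then $S_j$ also commutes with $\partial_j$, and $\|(S_j-I)f\|_\infty\le\delta\|\partial_jf\|_\infty$. By the binomial theorem, for $j\ge1$,
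\begin{equation}\label{eq:mean}
\E[Z_i\mid j_i=j,\Theta_i]=\frac{2^{-q}}{4B}(S_j-I)^qD_j^rg_i(\Theta_i).
\end{equation}
The absolute value of this mean is at most $\delta^q\|\partial_j^sg_i\|_\infty/(4B)\le\epsilon/4$. The same bound is immediate when $j=0$ or $q=0$. Given $\omega$, each value of $Z_i$ therefore has probability between $\frac12(1-\frac\epsilon4)$ and $\frac12(1+\frac\epsilon4)$. The ratio of these two numbers is at most $e^\epsilon$.

\emph{Bias.} The multiplier of $S_j$ is $1/(1-\ii\delta k_j)$. Hence, in all cases, the function $\theta\mapsto\E[Z_i\mid j_i=j,\Theta_i=\theta]$ has Fourier coefficients $\mu_j(k)\hat g_i(k)$. It follows that
\[
\E\big[Z_i\Psi_{j_i}(\theta-\Theta_i)\big]=\sum_k\nu(k)\sum_{j=0}^p\frac{|\mu_j(k)|^2}{W(k)}\hat g_i(k)e^{\ii k\cdot\theta}=V_Mg_i(\theta).
\]
Lemma~\ref{lem:vp} gives $\|\E\tilde g-L\circ\phi\|_\infty\le\alpha/4$.

\emph{Noise.} Let $\br k=\max\{1,\|k\|_\infty\}$. Only frequencies with $\br k\le2M$ occur in $\tilde g$. For these, $M|e^{\ii k_j/M}-1|\ge|k_j|/2$. Use $\mu_0$ if $k=0$, and a largest coordinate of $k$ otherwise. This gives
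\begin{equation}\label{eq:W}
W(k)\ge c\,\br k^{2r}\min\{1,\epsilon\br k^q\}^2 .
\end{equation}
For a set $\Omega=-\Omega$ of such frequencies, let $\mathcal N_\Omega$ be the part of the Fourier series of $\tilde g-\E\tilde g$ with frequencies in $\Omega$.

\begin{lemma}\label{lem:noise}
If $1/W(k)\le\sigma^2\br k^{-2t}$ on $\Omega$, where $t\in\{r,s\}$, then
\[
\E\|\mathcal N_\Omega\|_\infty\le C\sigma\sqrt{\Lambda_t/n}+C\sigma K^t\Lambda_t/n .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Suppose that $\br k\le R$ on $\Omega$, where $R\ge2$. For fixed $\theta$, $\mathcal N_\Omega(\theta)$ is an average of $n$ independent centered variables. They are bounded by $2(p+1)\sum_\Omega W^{-1/2}$. Since $Z_i^2=1$, Parseval's identity bounds their variances by $(p+1)\sum_\Omega W^{-1}$. The partial derivatives of $\mathcal N_\Omega$ are at most $R\|\mathcal N_\Omega\|_\infty$, so its supremum norm is at most twice its largest absolute value on a grid of $(CR)^p$ points. Bernstein's tail inequality and a union bound give
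\begin{equation}\label{eq:max}
\E\|\mathcal N_\Omega\|_\infty\le C\sigma\Big(\frac{\log R}{n}\sum_{k\in\Omega}\br k^{-2t}\Big)^{1/2}+C\sigma\frac{\log R}n\sum_{k\in\Omega}\br k^{-t}.
\end{equation}
If $p\ge2t$, take $R=2M$. Then $\log R\sum\br k^{-2t}\le C\Lambda_t$, and the second sum is at most $(2M)^t$ times the first. If $p<2t$, apply \eqref{eq:max} to each shell $\Omega\cap\{2^{l-1}\le\br k<2^l\}$ and add the results. The series $\sum_l(l\,2^{l(p-2t)})^{1/2}$ converges, and $\sum_{2^l\le4M}l\,2^{l(p-t)}\le CM^t$.
\end{proof}

Split the frequencies according to whether $\epsilon\br k^q\le1$. By \eqref{eq:W}, Lemma~\ref{lem:noise} applies with $(\sigma,t)=(C/\epsilon,s)$ where this inequality holds, and with $(\sigma,t)=(C,r)$ elsewhere. We also have $\alpha K^t\le C$, because $t\le h$ and $t$ is finite. So a large enough constant in the bound on $n$ gives $\E\|\tilde g-\E\tilde g\|_\infty\le\alpha/4$. Finally,
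\[
\E\,\Err_D(\hat w)\le2\,\E\|\tilde g-L\circ\phi\|_\infty\le\alpha .
\]
For the population risk, take all expectations over the losses as well. The summands of $\tilde g$ are still independent and obey the same bounds.
\end{proof}

\begin{remark}
The server recovers $L$ uniformly, so it can minimize over any closed constraint set in the cube. For $q\ge1$, privacy uses the fact that the loss of \emph{every possible record} is smooth. Like a sensitivity bound, this must be verified for the loss function in advance.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Basic Idea}

We hide a narrow dip of the risk at a random place $V$, and we show that a message says little about $V$. Two standard lemmas turn this into a lower bound. Their proofs are in the appendix.

\begin{lemma}\label{lem:base}
There is $c_0>0$ such that every $\alpha$-accurate $\epsilon$-LDP protocol has $n\ge c_0\epsilon^{-2}\alpha^{-2}$. This holds for any number of evaluations, even if all losses are affine.
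\end{lemma}

\begin{lemma}\label{lem:needle}
Fix $\gamma\in(0,1]$, and let $V$ be uniform on $[0,1)^p$. Given $V=v$, let the losses be i.i.d.\ with mean $-aG_v$, where $a>0$,
\[
|G_v|\le1,\qquad \E\,G_V(V)\ge\gamma,\qquad G_v(w)\le\gamma/4\ \text{ if }\ \|w-v\|_\infty>K^{-1/3}.
\]
Let $R_{i,\omega,v}$ be the law of $Z_i$ given $\omega$ and $V=v$. Suppose that some laws $R_{i,\omega}$ satisfy
\begin{equation}\label{eq:info}
\sum_{i=1}^n\E\,\KL(R_{i,\omega,V}\|R_{i,\omega})\le\frac\gamma{20}\log K .
\end{equation}
Then, for large $K$, $\E\,\Err_{\mathcal P}\ge a\gamma/2$ and $\E\,\Err_D\ge a\gamma/2-2\,\E\|L-L_{\mathcal P}\|_\infty$.
\end{lemma}

Each of our constructions will satisfy
\begin{equation}\label{eq:sampling}
\E\|L-L_{\mathcal P}\|_\infty\le C_1/\sqrt n,
\end{equation}
with $C_1$ independent of $a\le1$. When $n\ge c_0\alpha^{-2}$, this is $O(\alpha)$. We take $a=C_2\alpha$, with $C_2$ so large that both bounds in Lemma~\ref{lem:needle} exceed $\alpha$. An $\alpha$-accurate protocol must then violate \eqref{eq:info}.

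\subsection{The Cost of Few Evaluations}

In this subsection $r=m-1\le h$. Let $|\cdot|$ be the Euclidean norm of the coefficients on $\Pi_r$, scaled so that $|P|\le2$ implies $\|P\|_{C^h}\le\frac12$. For a tuple $\bw=(w_1,\dots,w_m)$ of distinct points, define
\[
N(f,\bw)=\min\{|Q|:Q\in\Pi_r,\ Q(w_l)=f(w_l)\text{ for all }l\}.
\]
The minimizer is linear in $f$, so $N(\cdot,\bw)$ is a seminorm. Lemma~\ref{lem:kergin} gives
\begin{equation}\label{eq:kergin}
N(f,\bw)\le C\|f\|_{C^r}\qquad\text{for all }\bw .
\end{equation}
Call $f$ \emph{small} if $\|f\|_{C^h}\le c_*$. Here $c_*\le\frac14$ is chosen so that \eqref{eq:kergin} gives $N(f,\bw)\le1$ for small $f$.

Let $\rho_0$ be the uniform density on $\{P\in\Pi_r:|P|\le2\}$, and let $\rho_1$ be the density proportional to $(1-|P|)_+$. For small $f$, define a law $\mathsf M_f$ on $\F_h$ by
\[
\ell=\begin{cases}P,\quad P\sim\rho_0,&\text{with probability }1/2,\\ P+f,\quad P\sim\rho_1,&\text{with probability }1/2.\end{cases}
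\]
Its mean is $f/2$. On any $m$ points, adding $f$ has the same effect as moving $P$ by a distance $N(f,\bw)$. The next lemma shows that adaptive choices cannot exploit more than this. Put $\tau=\epsilon^2$ if the protocol is $\epsilon$-LDP with public points, and $\tau=1$ for any other $m$-evaluation protocol.

\begin{lemma}[Masking]\label{lem:mask}
Fix $\omega$ and a player, and let $R_f$ be the law of her message when her loss has law $\mathsf M_f$. There is a random tuple $\mathbf W$, whose law does not depend on $f$ or $f'$, such that for all small $f,f'$,
\[
\KL(R_f\|R_{f'})\le C\tau\,\E\,N(f-f',\mathbf W)^2 .
\]
\end{lemma}

\begin{proof}
We may assume that her $m$ points are distinct, since a repeated point can be replaced by a new one whose value is ignored. First fix her coins. If she sees the values $y=(y_1,\dots,y_m)$, then her points form a tuple $\bw(y)$ in which $w_l$ depends only on $y_1,\dots,y_{l-1}$.

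We compute the density of $y$ when $\ell=P+f$ and $P$ has a density $\rho$. The polynomials consistent with the first $l$ values form the affine space
\[
\mathcal A^f_l(y)=\{P\in\Pi_r:P(w_j)+f(w_j)=y_j\text{ for }j\le l\}.
\]
On $\mathcal A^f_{l-1}(y)$ the point $w_l$ is fixed, so $y_l$ is an affine function of $P$ there. Its slope $s_l$ is the norm of the functional $P\mapsto P(w_l)$ on $\{P:P(w_1)=\dots=P(w_{l-1})=0\}$. This slope depends only on the points. It is positive, because a product of $l-1\le r$ affine functions can vanish at $w_1,\dots,w_{l-1}$ and not at $w_l$. Applying Fubini's theorem for $l=1,\dots,m$ in turn, we find that $y$ has density
\[
\frac1{s_1\cdots s_m}\int_{\mathcal A_m^f(y)}\rho(P)\,dP=\frac1{s_1\cdots s_m}\int_{\mathcal A_m^0(y)}\rho(P-Q_f)\,dP .
\]
Here $Q_f$ is the interpolant of $f$ at $\bw(y)$ of least norm. The integrals use Lebesgue measure on the affine space, or a unit mass if that space is a point.

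Let $u(y)$ be this density for $\rho=\rho_0$ and $f=0$. Let $\pi_f(y)$ be the density of $y$ under $\mathsf M_f$. Since $\rho_1$ is Lipschitz and $|Q_f|,|Q_{f'}|\le1$,
\[
|\rho_1(P-Q_f)-\rho_1(P-Q_{f'})|\le C\,|Q_f-Q_{f'}|\,\rho_0(P).
\]
Integrating over $\mathcal A^0_m(y)$ gives $|\pi_f(y)-\pi_{f'}(y)|\le C\,N(f-f',\bw(y))\,u(y)$. Also $\pi_{f'}\ge u/2$. Hence
\[
\chi^2(\pi_f\|\pi_{f'})\le C\int N(f-f',\bw(y))^2\,u(y)\,dy .
\]
Let $\mathbf W$ be the tuple she queries, with random coins, when her loss is $P\sim\rho_0$. Her message is a function of $y$ and her coins. Data processing and $\KL\le\chi^2$ now prove the claim with $\tau=1$.

If the points are public, then $\pi_f$ does not depend on her coins, and the channel from $y$ to her message is $\epsilon$-LDP on the attainable values of $y$. Lemma~\ref{lem:djw} supplies the factor $\epsilon^2$.
\end{proof}

The class $\F_\infty$ contains no compactly supported bumps, so we build the dip from polynomials. Put $A=2(p+r+1)$.

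\begin{lemma}\label{lem:bump}
For every large odd $k$ and every $v\in[0,1]^p$, there is a polynomial $b_{k,v}$ with $0\le b_{k,v}\le1=b_{k,v}(v)$ on the cube, and with the following properties.
\begin{enumerate}
\item $|\partial^\kappa b_{k,v}(w)|\le C\kappa!\,k^{|\kappa|}(1+k\|w-v\|_\infty)^{-A}$ for all $\kappa$ and all $w\in[0,1]^p$.
\item $\|b_{k,v}\|_{C^h}\le Ck^h$ if $h<\infty$, and $\|b_{k,v}\|_{C^\infty}\le k^{Ck}$.
\item $N(b_{k,v},\bw)\le Ck^r(1+kd)^{-A}$, where $d=\min_l\|w_l-v\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:eval}
Let $r=m-1\le h$. Every $\alpha$-accurate $m$-evaluation protocol with $n\ge c_0\alpha^{-2}$, private or not, has $n\ge c\,\tau^{-1}\alpha^{-2}\Lambda_r$. For the population risk and $p\ge2r$, the assumption $n\ge c_0\alpha^{-2}$ is not needed.
\end{theorem}

\begin{proof}
If $p<2r$, the claim is either the assumption or Lemma~\ref{lem:base}. So let $p\ge2r$.

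Let $J$ be the largest integer with $3^J\le c_1K$. We choose the constant $c_1\le1$ so that $2a\,b_{k,v}$ is small for all large odd $k\le3^J$. For $h<\infty$ this is possible because $ak^h\le C_2c_1^h$. For $h=\infty$ we have $K\log K\le\log(1/\alpha)$, so $k^{Ck}\le\alpha^{-1/2}$ once $c_1$ is small. Put
\[
\J=\begin{cases}\{J\},&p>2r,\\ \{\lceil J/2\rceil,\dots,J\},&p=2r,\end{cases}
\qquad G_v=\frac1{|\J|}\sum_{j\in\J}b_{3^j,v}.
\]
Given $V=v$, draw the losses from $\mathsf M_{-2aG_v}$. Since $3^j\ge cK^{1/2}$ for $j\in\J$, part 1 of Lemma~\ref{lem:bump} shows that $G_v$ meets the conditions of Lemma~\ref{lem:needle} with $\gamma=1$. Each loss is a combination of $G_v$ and a fixed number of monomials, with bounded coefficients. So \eqref{eq:sampling} holds.

We claim that, for every tuple $\bw$,
\begin{equation}\label{eq:avg}
\E_V\,N(G_V,\bw)^2\le C\log K/\Lambda_r .
\end{equation}
If $p>2r$, part 3 of Lemma~\ref{lem:bump} with $k=3^J$ bounds the left side by
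\[
Cm\,k^{2r}\int_{\R^p}(1+k\|z\|_\infty)^{-2A}dz\le CK^{2r-p}.
\]
If $p=2r$, then $1\le r<A$, and so $\sum_{j\le J}3^{jr}(1+3^jd)^{-A}\le C(d+3^{-J})^{-r}$. The left side is then at most
\[
\frac{Cm}{J^2}\int_{[-1,1]^p}(\|z\|_\infty+3^{-J})^{-p}dz\le\frac CJ\le\frac C{\log K}.
\]
This proves \eqref{eq:avg}.

Apply Lemma~\ref{lem:mask} with $f=-2aG_V$ and $f'=0$. The tuple $\mathbf W$ is independent of $V$, so the sum in \eqref{eq:info} is at most $Cn\tau a^2\log K/\Lambda_r$. Since \eqref{eq:info} must fail, $n\ge c\Lambda_r/(\tau\alpha^2)$. The assumption on $n$ was used only to control \eqref{eq:sampling}, which plays no role for the population risk.
\end{proof}

\subsection{The Cost of Privacy}

\begin{theorem}\label{thm:priv}
Every $\alpha$-accurate non-interactive $\epsilon$-LDP protocol has $n\ge c\,\epsilon^{-2}\alpha^{-2}\Lambda_h$, even if each player knows her entire loss.
\end{theorem}

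\begin{proof}
By Lemma~\ref{lem:base} we may assume $p\ge2h$. Let $H(x)=\operatorname{sign}(x_1-\frac12)$ on $[0,1)^p$ and $H=0$ elsewhere. Fix a smooth $\psi\in\F_h$ with compact support in $(0,1)^p$ and with $\gamma=\int H\psi>0$. For $u\in\{0,\dots,2^j-1\}^p$, write $H_{j,u}(x)=H(2^jx-u)$ and $\psi_{j,u}(x)=\psi(2^jx-u)$. The Haar functions $H_{j,u}$ are orthogonal, with squared norms $2^{-jp}$.

Let $J$ be the largest integer with $a2^{Jh}\le1$, so that $2^J=\Theta(K)$. Let $\J=\{J\}$ if $p>2h$, and $\J=\{\lceil J/2\rceil,\dots,J\}$ if $p=2h$. Under the reference law, a player draws $j$ uniformly from $\J$ and independent uniform signs $\sigma_u$. Her loss is $2^{-jh}\sum_u\sigma_u\psi_{j,u}$, which lies in $\F_h$ because the supports are disjoint. Given $V=v$, we reweight this law by
\[
1-a2^{jh}\sum_uH_{j,u}(v)\sigma_u .
\]
At most one term of the sum is nonzero, so this is a probability density. The mean loss is $-aG_v$, where
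\[
G_v=\frac1{|\J|}\sum_{j\in\J}\sum_uH_{j,u}(v)\psi_{j,u}.
\]
We have $|G_v|\le1$ and $\E G_V(V)=\gamma$. Also $G_v(w)=0$ when $\|w-v\|_\infty>2^{-J/2}$, and $2^{-J/2}\le K^{-1/3}$. So Lemma~\ref{lem:needle} applies. Hoeffding's inequality and a union bound over $u$ give $\E\|L-L_{\mathcal P}\|_\infty\le C\sum_j2^{-jh}\sqrt{j/n}$, which proves \eqref{eq:sampling}.

Fix $\omega$ and a player. Let $R$ be the law of her message under the reference law, and let $\pi(z\mid j,\sigma)$ be the density of her message with respect to $R$. Privacy gives $|\pi-1|\le2\epsilon$. Put $\pi_{j,u}(z)=\E_\sigma[\sigma_u\pi(z\mid j,\sigma)]$. By Bessel's inequality, $\sum_u\pi_{j,u}(z)^2\le4\epsilon^2$ for each $j$. Given $V=v$, the law $R_v$ of her message has density
\[
1-\frac a{|\J|}\sum_{j\in\J}2^{jh}\sum_uH_{j,u}(v)\pi_{j,u}(z)
\]
with respect to $R$. Orthogonality of the Haar functions yields
\[
\E_V\,\chi^2(R_V\|R)\le\frac{4\epsilon^2a^2}{|\J|^2}\sum_{j\in\J}2^{j(2h-p)}\le\frac{C\epsilon^2\alpha^2\log K}{\Lambda_h}.
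\]
Since \eqref{eq:info} must fail, the theorem follows.
\end{proof}

\subsection{Proof of the Main Theorem and Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound in \eqref{eq:secret}, apply Theorem~\ref{thm:upper} with $s=h$ if $h<\infty$, and with $s=\max\{r,p\}$ if $h=\infty$. In both cases $\Lambda_s=\Lambda_h$. For the upper bound in \eqref{eq:public}, take $s=r$.

For the lower bounds, Lemma~\ref{lem:base} gives $n\ge c_0\alpha^{-2}$. If $m\le h+1$, then Theorems~\ref{thm:eval} and~\ref{thm:priv} give the two terms of \eqref{eq:secret}, and Theorem~\ref{thm:eval} with $\tau=\epsilon^2$ gives \eqref{eq:public}. If $m>h+1$, then $r=h$, and Theorem~\ref{thm:priv} gives both bounds.
\end{proof}

The following two statements can be read off from \eqref{eq:lambda}.

\begin{corollary}
Fix $\epsilon\in(0,1]$. Then $O(\alpha^{-2})$ players suffice on $\F_h$ if and only if $h>p/2$ and $m\ge\lfloor p/2\rfloor+2$.
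\end{corollary}

So on $\F_\infty$ the exponent $2$ is approached with a single evaluation, but the rate $\alpha^{-2}$ itself needs a number of evaluations linear in the dimension.

\begin{corollary}
Let $p>2h$ and $m=1$. The sample complexity is $\Theta\big(\alpha^{-p/h}\log\frac1\alpha\cdot(\alpha^{-2}+\epsilon^{-2})\big)$. With a public point it is $\Theta\big(\alpha^{-p/h}\log\frac1\alpha\cdot\alpha^{-2}\epsilon^{-2}\big)$.
\end{corollary}

With a secret point, one of the two constraints is therefore always free, up to a constant factor. If $\epsilon\le\alpha$, one evaluation is as good as full knowledge of the loss, by Theorem~\ref{thm:priv}. If $\epsilon\ge\alpha$, a private bit is as good for the population risk as sending the point and its value in the clear, by Theorem~\ref{thm:eval}.

\section{Extension to Convex Loss Functions}\label{sec:convex}

The losses in Section~\ref{sec:lower} are not convex. For $m\le2$, however, the masking polynomial is affine, and adding it preserves convexity. It can then also hide the centre of a quadratic bowl.

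\begin{theorem}\label{thm:convex}
Let $2\le h\le\infty$, $m\in\{1,2\}$, $r=m-1$ and $p>2r$. Suppose that an $m$-evaluation protocol is $\epsilon$-LDP and $\alpha$-accurate on the convex members of $\F_h$. Then $n\ge c\,\alpha^{-2}K^{p-2r}$. If it has public points, then $n\ge c\,\epsilon^{-2}\alpha^{-2}K^{p-2r}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:base}, $n\ge c_0\alpha^{-2}$. Let $a=C_2\alpha$, and let $k$ be the largest power of $3$ not exceeding $c_1K$. Let $V$ be uniform on $[\frac14,\frac34]^p$, and let $\sigma$ be an independent uniform sign. In this proof $w_1$ and $v_1$ denote first coordinates. Define
\[
o_v(w)=k(w_1-v_1)\,b_{k,v}(w).
\]
By the product rule, $o_v$ satisfies parts 1 and 2 of Lemma~\ref{lem:bump} with $A-1$ in place of $A$. The proof of part 3 then applies to it as well. In particular, there is a constant $C_3$ such that $\lambda\|w\|_2^2\pm2a\,o_v$ is convex for $\lambda=C_3ak^2$.

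Given $(V,\sigma)=(v,\sigma)$, the players receive independent losses $\lambda\|w\|_2^2+\tilde\ell$, where
\[
\tilde\ell\sim\mathsf M_{f_{v,\sigma}},\qquad f_{v,\sigma}(w)=-4\lambda\,v\cdot w+2\sigma a\,o_v(w).
\]
These losses are convex because $r\le1$. Since $h\ge2$, for any $C_2$ we can choose $c_1$ so that $f_{v,\sigma}$ and $\lambda\|w\|_2^2$ are small. Then the losses lie in $\F_h$, and \eqref{eq:sampling} holds as before. Up to an additive constant, the population risk is
\[
F(w)=\lambda\|w-v\|_2^2+\sigma a\,o_v(w).
\]

Call $\hat w$ \emph{wrong} if $\sigma(\hat w_1-v_1)\ge0$. In that case $F(\hat w)\ge0$. For a small constant $t>0$, the point $w=v-\sigma(t/k)\be_1$ has $b_{k,v}(w)\ge\frac12$, and so $F(w)\le C_3at^2-at/2\le-at/4$. A wrong output thus has excess population risk at least $at/4$. If $C_2$ is large, then accuracy and \eqref{eq:sampling} force $\Pr[\text{wrong}]\le\frac14$.

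Given $(\omega,V)$, consider the two laws of the messages for $\sigma=\pm1$. By the last bound, their expected total variation distance is at least $\frac12$. By Pinsker's and Jensen's inequalities, their expected KL divergence is at least $\frac12$. On the other hand, $\lambda\|w\|_2^2$ is a fixed function, so evaluating the loss is equivalent to evaluating $\tilde\ell$. Lemma~\ref{lem:mask} bounds the expected divergence by
\[
Cn\tau\sup_{\bw}\E_V N(4a\,o_V,\bw)^2\le Cn\tau a^2k^{2r}\int_{\R^p}(1+k\|z\|_\infty)^{2-2A}dz\le Cn\tau\alpha^2K^{2r-p}.
\]
Comparing the two bounds proves the theorem.
\end{proof}

Lemma~\ref{lem:base} covers the case $p\le2r$. So for $m\le2$ and $h\ge2$, convexity improves \eqref{eq:public}, and the first term of \eqref{eq:secret}, by a factor of at most $O(\log^2K)$.

\section{Conclusions and Discussions}

We determined how many players non-interactive LDP-ERM needs for smooth losses when each player has $m$ evaluations. Each extra evaluation removes two dimensions from the cost of few evaluations. That cost is multiplied by $\epsilon^{-2}$ when the points are public, and it is only added to the cost of privacy when they are secret.

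Three questions remain. First, our constants depend on $p$, and we have not tracked this dependence. The trade-off for growing $p$ is open. Second, for convex losses and $m\ge3$, a player can measure curvature, so our masking polynomial is no longer available. We do not know the rate in that case. Third, we assumed exact evaluations. Finite differences magnify evaluation error, and it would be useful to know how the exchange rate degrades when values are only approximate.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2010)]{ADX10} A.~Agarwal, O.~Dekel and L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. \emph{COLT}, 2010.
\bibitem[Chen et~al.(2020)]{CKO20} W.-N.~Chen, P.~Kairouz and A.~\"Ozg\"ur. Breaking the communication-privacy-accuracy trilemma. \emph{NeurIPS}, 2020.
\bibitem[Dagan and Feldman(2020)]{DF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
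\bibitem[DeVore and Lorentz(1993)]{DL93} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Duchi et~al.(2015)]{DJWW15} J.~Duchi, M.~Jordan, M.~Wainwright and A.~Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. \emph{IEEE Trans. Inf. Theory}, 61, 2015.
\bibitem[Duchi et~al.(2018)]{DJW18} J.~Duchi, M.~Jordan and M.~Wainwright. Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.}, 113, 2018.
\bibitem[Dwork et~al.(2006)]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Edmonds et~al.(2020)]{ENU20} A.~Edmonds, A.~Nikolov and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. \emph{STOC}, 2020.
\bibitem[Flaxman et~al.(2005)]{FKM05} A.~Flaxman, A.~Kalai and H.~B.~McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
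\bibitem[Gratton et~al.(2020)]{GVAW20} C.~Gratton, N.~Venkategowda, R.~Arablouei and S.~Werner. Privacy-preserving distributed zeroth-order optimization. arXiv:2008.13468, 2020.
\bibitem[Gupta et~al.(2025)]{GRS25} D.~Gupta, M.~Razaviyayn and V.~Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610, 2025.
\bibitem[Hall and Yatchew(2007)]{HY07} P.~Hall and A.~Yatchew. Nonparametric estimation when data on derivatives are available. \emph{Ann. Statist.}, 35, 2007.
\bibitem[Heinrich and Sindambiwe(1999)]{HS99} S.~Heinrich and E.~Sindambiwe. Monte Carlo complexity of parametric integration. \emph{J. Complexity}, 15, 1999.
\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Kergin(1980)]{Kergin80} P.~Kergin. A natural interpolation of $C^K$ functions. \emph{J. Approx. Theory}, 29, 1980.
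\bibitem[Liu et~al.(2026)]{LCH26} Y.~Liu, X.~Chang and Q.~Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.
\bibitem[Micchelli(1980)]{Micchelli80} C.~Micchelli. A constructive approach to Kergin interpolation in $\R^k$: multivariate B-splines and Lagrange interpolation. \emph{Rocky Mountain J. Math.}, 10, 1980.
\bibitem[Paquier et~al.(2026)]{PTPK26} T.~Paquier, A.~Tsybakov, F.~Portier and M.~Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.
\bibitem[Polyak and Tsybakov(1990)]{PT90} B.~Polyak and A.~Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.}, 26, 1990.
\bibitem[Smith et~al.(2017)]{STU17} A.~Smith, A.~Thakurta and J.~Upadhyay. Is interaction necessary for distributed private learning? \emph{IEEE Symposium on Security and Privacy}, 2017.
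\bibitem[Stone(1982)]{Stone82} C.~Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem[Ullman(2018)]{U18} J.~Ullman. Tight lower bounds for locally differentially private selection. arXiv preprint, 2018.
\bibitem[Wang et~al.(2020)]{WGSX20} D.~Wang, M.~Gaboardi, A.~Smith and J.~Xu. Empirical risk minimization in the non-interactive local model of differential privacy. \emph{JMLR}, 21, 2020. arXiv:2011.05934.
\bibitem[Wang and Tang(2026)]{WT26} J.~Wang and Y.~Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators: sampling geometry, convergence, and privacy guarantees. arXiv:2611.01373, 2026.
\bibitem[Wang et~al.(2018)]{WBS18} Y.~Wang, S.~Balakrishnan and A.~Singh. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586, 2018.
\bibitem[Wang et~al.(2016)]{WJF16} Z.~Wang, C.~Jin, K.~Fan, J.~Zhang, J.~Huang, Y.~Zhong and L.~Wang. Differentially private data releasing for smooth queries. \emph{JMLR}, 17, 2016.
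\bibitem[Zheng et~al.(2017)]{ZMW17} K.~Zheng, W.~Mou and L.~Wang. Collect at once, use effectively: making non-interactive locally private learning possible. \emph{ICML}, 2017.
\bibitem[Zheng et~al.(2020)]{ZCHLW20} K.~Zheng, T.~Cai, W.~Huang, Z.~Li and L.~Wang. Locally differentially private (contextual) bandits learning. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix
\section{Details of Omitted Proofs}

\subsection{Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:vp}]
In one variable, the de la Vall\'ee Poussin operator has norm at most $3$ on $C(\T)$ and fixes the trigonometric polynomials of degree at most $M$. By Jackson's theorem its error on $g$ is at most $CM^{-h}\|g^{(h)}\|_\infty$ \citep{DL93}. For $h<\infty$, we apply this to one coordinate at a time and obtain $\|g-V_Mg\|_\infty\le CM^{-h}$. This is at most $\alpha/4$ when $C_0$ is large.

For $h=\infty$, the Taylor polynomial of $\ell$ of degree $M$ at the centre of the cube has error at most $(p/2)^{M+1}/(M+1)!$. Its composition with $\phi$ is fixed by $V_M$. Hence
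\[
\|g-V_Mg\|_\infty\le(1+3^p)\frac{(p/2)^{M+1}}{(M+1)!}.
\]
For $C_0=2$, Stirling's formula shows that the right side is $\alpha^{2-o(1)}$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Let $\sigma$ be a uniform sign and put $\beta=24\alpha$. Each player is independently \emph{active} with probability $\beta$. An active player has loss $\sigma(w_1-\frac12)$, and the others have loss $0$. Let $E$ be the event that $\sigma(\hat w_1-\frac12)\ge0$. Then $\E\,\Err_{\mathcal P}\ge\frac\beta2\Pr[E]$. The privacy of player $i$ gives $\Pr[E\mid i\text{ active}]\ge e^{-1}\Pr[E]$, so
\[
\E\,\Err_D\ge\frac1{2n}\sum_i\Pr[E\text{ and }i\text{ active}]\ge\frac\beta{2e}\Pr[E].
\]
For either risk, accuracy forces $\Pr[E]\le e/12<\frac14$. The two laws of $(\omega,Z_1,\dots,Z_n)$ for $\sigma=\pm1$ are then at total variation distance at least $\frac12$, so their KL divergence is at least $\frac12$. The two laws of one loss are at total variation distance $\beta$. Lemma~\ref{lem:djw} gives $12n\epsilon^2\beta^2\ge\frac12$.
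\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Given $(\omega,V)$, the messages are independent. So the mutual information $I$ between $V$ and $(\omega,Z_1,\dots,Z_n)$ is at most the sum in \eqref{eq:info}. Let $E$ be the event that $\|\hat w-V\|_\infty\le K^{-1/3}$. If $V$ were independent of $\hat w$, this event would have probability at most $2K^{-1/3}$. Data processing, as in Fano's inequality, gives
\[
\Pr[E]\le\frac{I+\log2}{\frac13\log K-\log2}\le\frac\gamma4
\]
for large $K$. Hence $\E\,G_V(\hat w)\le\gamma/2$, and
\[
\E\,\Err_{\mathcal P}\ge a\,\E[G_V(V)-G_V(\hat w)]\ge a\gamma/2 .
\]
The two excess risks differ by at most $2\|L-L_{\mathcal P}\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bump}]
Let $T_k$ be the Chebyshev polynomial of degree $k$. Since $k$ is odd, $T_k(z)/z$ is a polynomial and $T_k(\sin\zeta)=\pm\sin k\zeta$. Define
\[
\beta_k(t)=\Big(\frac{T_k(t/2)}{kt/2}\Big)^A,\qquad b_{k,v}(w)=\prod_{j=1}^p\beta_k\big((w-v)\cdot\be_j\big).
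\]
The exponent $A$ is even, and $|\sin k\zeta|\le k|\sin\zeta|$ for real $\zeta$. So $0\le\beta_k\le1=\beta_k(0)$ on $[-1,1]$.

\emph{Part 1.} Let $z\in\mathbb C$ be within $1/k$ of $[-\frac12,\frac12]$, and put $\zeta=\arcsin z$. Then $|\operatorname{Im}\zeta|\le C/k$ and $|\zeta|\le C|z|$, so $|T_k(z)|\le C\min\{1,k|z|\}$. Consequently $|\beta_k|\le C(1+k|t|)^{-A}$ on the disc of radius $1/k$ around any $t\in[-1,1]$. Cauchy's estimate gives $|\beta_k^{(l)}(t)|\le C\,l!\,k^l(1+k|t|)^{-A}$ for all $l$. Now multiply over the coordinates.

\emph{Part 2.} The case $h<\infty$ follows from part 1. For $h=\infty$, note that $b_{k,v}$ has degree less than $Ak$ in each variable. Every nonzero derivative is therefore bounded by $C(Ak^2)^{pAk}\le k^{Ck}$.

\emph{Part 3.} If $d\le1/k$, use \eqref{eq:kergin} and part 1. Otherwise, fix a smooth function $\chi$ on $\R^p$ with $\chi(z)=0$ for $\|z\|_\infty\le\frac12$ and $\chi(z)=1$ for $\|z\|_\infty\ge1$. The function $\tilde b(w)=\chi((w-v)/d)\,b_{k,v}(w)$ agrees with $b_{k,v}$ on $\bw$, and it vanishes within distance $d/2$ of $v$. Since $1/d\le k$, the product rule and part 1 give $\|\tilde b\|_{C^r}\le Ck^r(1+kd)^{-A}$. Apply \eqref{eq:kergin} to $\tilde b$.
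\end{proof}

\end{document}
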